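# A Four-Treatment Threshold for Sharp Closed-Form Lower Bounds on the Oracle Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu and Li recently proved that a single probability of causation (PoC) has closed-form sharp bounds from experimental and observational data, for any number of treatments and outcomes. We show how far this extends to the sum of their PoCs that determines the oracle value $\mathbb E[\max_x Y_x]$. We take $n$ treatments and outcomes in $\{0,\dots,m\}$, and add no causal assumption. For three treatments we find the sharp lower bound explicitly and show that it has a formula of size $m^{O(\log m)}$. For $n\ge4$, every formula built from maxima, minima and linear combinations that computes this bound exactly has size $n^{\Omega(m)}$. For each fixed $n\ge4$ the optimal size is $2^{\Theta(m)}$. With four treatments and unbounded integer outcomes, there is a segment of data on which the bound is non-differentiable at a dense set of points.

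## 1 Introduction

Before paying for a personalization programme, a hospital or a retailer may ask what it would achieve if every individual received the treatment that is best for them. This is the *oracle value* $V=\mathbb E[\max_xY_x]$, and $V-\mathbb E[Y]$ is the average regret of current practice. Since $V$ involves all potential outcomes of one unit, the data only bound it. The sharp lower bound tells us how much room for improvement there must be. For integer outcomes, $V$ is a sum over thresholds $t$ of the probability that some treatment reaches $t$. Each term is the complement of a probability of causation (PoC).

Single PoCs are now well understood. Tian and Pearl (2000) found the sharp bounds for binary variables, using the linear program of Balke and Pearl (1997). Li and Pearl (2024) gave recursive bounds for multi-valued variables, and Shu, Wang and Li (2026) gave closed forms. Shu and Li (2026) proved these sharp in every dimension, so that one short formula replaces a program with $n^n\cdot n$ variables. It is natural to hope for the same for $V$. With experimental data alone the hope is justified, because the comonotone coupling attains the Fréchet upper bounds at all thresholds at once. The benefit of an oracle has been bounded in other settings by Galanter et al. (2022) and Shahn (2026). Qi and Xiong (2026) study when sharp bounds on two means can be combined.

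The closest negative result is due to Boushehrian et al. (2026). They show that sharp instrumental-variable bounds, written as a single maximum of linear terms, need exponentially many terms. Such a count does not exclude a short *nested* formula. Indeed, the upper bound of Shu and Li has exponentially many terms and a nested formula of cubic size. Our lower bound allows arbitrary nesting and subtraction.

The tools have a long history. Linear programs with exponentially many breakpoints go back to Murty (1980), and Mulmuley (1999) used breakpoints to prove computational lower bounds. We also use the formula balancing of Brent (1974) and an iterated sawtooth, as in Telgarsky (2016). Our task is to produce the sawtooth inside one fixed causal problem, where we may choose only the data.

**Contributions.** Let there be $n$ treatments and outcomes $0,\dots,m$.

- For $n\ge4$, every exact formula in maxima, minima and linear combinations for the sharp lower bound on $V$ has size $n^{\Omega(m)}$. With $n$ outcome values, this is a fixed power of the size of Balke's program. For fixed $n\ge4$ the optimal size is $2^{\Theta(m)}$.
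- Four is the exact threshold for exponential size. For $n=3$ we give the sharp lower bound explicitly, and it has a formula of size $m^{O(\log m)}$.
- For four treatments and unbounded integer outcomes, we construct a segment of data on which the bound is non-differentiable at a dense set of points.

Section 3 reduces the problem to a small linear program. Section 4 proves the bounds on formula size, and Section 5 treats unbounded outcomes.

## 2 Preliminaries

The treatment $X$ takes values $x_1,\dots,x_n$, and $R_j:=Y_{x_j}$ is the potential outcome under $x_j$. We also write $x_j$ for the event $\{X=x_j\}$ and call it *column* $j$. On this event the observed outcome $Y$ equals $R_j$. Experimental data give the law of each $R_j$, and observational data give the law of $(X,Y)$. A *compatible model* is a joint law of $(X,R_1,\dots,R_n)$ that reproduces both. Data are *compatible* if such a model exists.

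Let $A_j$ be the event that $R_j$ takes a prescribed value. Put $\alpha_j=\mathbb P(A_j)$, $\beta_j=\mathbb P(A_j,x_j)$ and $d_j=\alpha_j-\beta_j$. Shu and Li (2026) prove that the sharp upper bound on $\mathrm{PNS}(n)=\mathbb P(A_1,\dots,A_n)$ is

$$U=\min\Big\{\sum_j\beta_j,\ \ \min_j\alpha_j,\ \ \min_{|I|\ge2}\frac1{|I|-1}\sum_{j\in I}d_j\Big\}.\tag{1}$$

**Definition 1 (Closed form).** A *closed form* is a binary tree whose leaves are affine functions of the data. Each inner node takes the maximum, the minimum, or a fixed real linear combination of its children. The *size* is the number of leaves.

An *extended form* may also use products, quotients and the test $\mathbf 1\{\cdot>0\}$, without dividing by zero on compatible data. Its size is the number of nodes.

For example, the sum of the $r$ smallest $d_j$ equals $\max_i\,[\,rd_i-\sum_j(d_i-d_j)^+]$. Hence (1) has a closed form of size $O(n^3)$.

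## 3 Notation and Definition

Outcomes take values in $\{0,\dots,m\}$, and $[m]=\{1,\dots,m\}$ is the set of *thresholds*. Put $S_t=\{R_j<t\text{ for all }j\}$. Then

$$V=\mathbb E\big[\max_jR_j\big]=\sum_{t\in[m]}\big(1-\mathbb P(S_t)\big).$$

Let $V_{\min}$ be the minimum of $V$ over compatible models. We describe the data by

$$c_j=\mathbb P(x_j),\qquad \beta_j(t)=\mathbb P(x_j,Y<t),\qquad d_j(t)=\mathbb P(R_j<t)-\beta_j(t).$$

By consistency, $d_j(t)=\mathbb P(R_j<t,\,X\neq x_j)$. So the data are compatible exactly when $\beta_j$ and $d_j$ are nondecreasing sequences in $[0,c_j]$ and $[0,1-c_j]$, respectively. If $m=\infty$, they must also tend to these right endpoints.

Once the outcome is dichotomized at $t$, the term $\mathbb P(S_t)$ is a $\mathrm{PNS}(n)$. We write $U(t)$ for its bound (1).

**The reduced program.** It has variables $z_j(t)$, with totals $\theta_t:=\sum_jz_j(t)$, and constraints

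$$\begin{aligned}
&\text{(R1)}\quad 0\le z_j(1)\le z_j(2)\le\cdots,\\
&\text{(R2)}\quad z_j(t)\le\beta_j(t),\\
&\text{(R3)}\quad \theta_t-z_j(t)\le d_j(t).
\end{aligned}$$

At a single threshold this is the column allocation of Shu and Li. The only new constraint is monotonicity in $t$.

**Lemma 2 (Reduction).** For $m\le\infty$, $V_{\min}$ is the minimum of $\sum_t(1-\theta_t)$ under (R1)–(R3). Every feasible point has $\theta_t\le U(t)$.

*Proof.* In any compatible model, $z_j(t)=\mathbb P(S_t,x_j)$ is feasible.

Conversely, let $z$ be feasible. Draw $X$ and $M\in\{0,\dots,m\}$ with $\mathbb P(x_j)=c_j$ and $\mathbb P(x_j,M<t)=z_j(t)$. By (R2), the law of $M$ on $x_j$ stochastically dominates the law that the data prescribe for $R_j$ there. By (R3), the same holds on the complement of $x_j$. Quantile coupling on these two events gives a variable $R_j\le M$ with the prescribed laws. Doing this for every $j$ gives a compatible model in which $\theta_t\le\mathbb P(S_t)\le U(t)$. ∎

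For finite $m$ we write $\Phi=m-V_{\min}$ for the maximum of $\sum_t\theta_t$.

## 4 Main results

### 4.1 Problem Statement

Let $C(n,m)$ be the least size of a closed form that equals $V_{\min}$ on all compatible data.

**Theorem 3 (Two and three treatments).** For $n=2$, $V_{\min}=\sum_t(1-U(t))$. For $n=3$ and thresholds $s\le t$, put

$$w_j(t)=\min\Big\{d_j(t),\sum_{\ell\ne j}\beta_\ell(t)\Big\},\qquad
\Gamma(s,t)=\Gamma(t,s)=\min_{\{i,j,\ell\}=\{1,2,3\}}\big[w_i(s)+w_j(t)+w_\ell(t)\big].$$

Let $e(s,t)=(U(s)+U(t)-\Gamma(s,t))^+$. Then

$$V_{\min}=\sum_{t}\big(1-U(t)\big)+\frac12\max_{\pi}\sum_te\big(t,\pi(t)\big),\tag{2}$$

where $\pi$ ranges over the permutations of $[m]$. Moreover, $C(3,m)\le m^{O(\log m)}$ for $m\ge2$.

The correction in (2) can be positive. Let three treatments be chosen equally often, with observed outcome always $0$. Let $R_1$ have law $(\frac13,\frac23,0)$ on $\{0,1,2\}$, and let $R_2$ and $R_3$ have law $(\frac23,0,\frac13)$. Adding the bounds (1) gives $V\ge1$, whereas $V_{\min}=\frac43$.

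**Theorem 4 (Four or more treatments).** For $n\ge4$ and $m\ge5$,

$$\max\big\{2^{(m-4)/14},\ n^{(m-4)/70}\big\}\ \le\ C(n,m)\ \le\ 2^{3nm}.$$

Every extended form that equals $V_{\min}$ on all compatible data has size $2^{\Omega(\sqrt{m\log n})}$.

The lower bound on $C(n,m)$ also applies to closed forms that are only required to be correct on strictly positive tables. Such tables are dense among compatible data, and both sides are continuous.

### 4.2 The upper bound proof

The reduced program has $3nm$ constraints, and its dual polyhedron does not depend on the data. A dual vertex is determined by its support. So $\Phi$ is a minimum of at most $2^{3nm}$ linear functions, which is the upper bound in Theorem 4.

For $n=2$, the sequences $z_1=\min(\beta_1,d_2)$ and $z_2=\min(\beta_2,d_1)$ are feasible and add up to $U$. From now on in this subsection, $n=3$ and $\{i,j,\ell\}=\{1,2,3\}$.

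**Lemma 5 (Pairs of thresholds suffice).** $\Phi$ is the maximum of $\sum_t\theta_t$ subject to

$$\theta_t\le U(t),\qquad \theta_s+\theta_t\le\Gamma(s,t)\qquad(s,t\in[m]).\tag{3}$$

*Proof.* Given (R2), we may replace $d_j$ by $w_j$ in (R3). For feasible $z$ and $s\le t$, we have

$$\theta_s\le w_i(s)+z_i(t),\qquad \theta_t+z_i(t)=(\theta_t-z_j(t))+(\theta_t-z_\ell(t))\le w_j(t)+w_\ell(t).$$

Adding these proves that (3) is necessary.

Conversely, let $\theta$ satisfy (3). From (1) we read off $U\le\beta_j+w_j$ and $U\le w_j+w_\ell$. The functions $U$, $w_j$ and $\Gamma$ are nonnegative and nondecreasing. Hence replacing $\theta_t$ by $\max\{0,\theta_1,\dots,\theta_t\}$ preserves (3), and we may assume that $\theta$ is nonnegative and nondecreasing.

*Step 1 (mass forced into and out of a column).* Put

$$p_j(t)=\max_{s\le t}(\theta_s-w_j(s))^+,\qquad o_j(t)=\max_{s\le t}(\theta_s-\beta_j(s))^+.$$

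Both are nondecreasing and at most $\theta_t$. We claim that at every $t$,

$$\text{(a) } p_j+o_j\le\theta_t,\qquad \text{(b) } o_j+o_\ell\le\theta_t+p_i,\qquad \text{(c) } p_1+p_2+p_3\le\theta_t.$$

Each is clear unless at least two terms on the left are positive. In that case, let $s$ be the earliest threshold at which one of these maxima is attained.

- For (a), the left side is at most $\theta_t+\theta_s-w_j(s)-\beta_j(s)\le\theta_t$.
- For (b), it is at most $\theta_t+\theta_s-\beta_j(s)-\beta_\ell(s)\le\theta_t+\theta_s-w_i(s)\le\theta_t+p_i$.
- For (c) with two positive terms $p_j,p_\ell$, it is at most $\theta_t+\theta_s-w_j(s)-w_\ell(s)\le\theta_t$.
- For (c) with three positive terms, attained at $s_i\le s_j\le s_\ell$, use $\theta_{s_\ell}\le\theta_t$ and $\theta_{s_i}+\theta_{s_j}\le w_i(s_i)+w_j(s_j)+w_\ell(s_\ell)$.

Together, (a) and (b) give $o_1+o_2+o_3\le2\theta_t$.

*Step 2 (allocation).* For $t=m,m-1,\dots,1$ we choose

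$$z_j(t)\in\big[\,p_j(t),\ \min\{\theta_t-o_j(t),\,z_j(t+1)\}\,\big],\qquad\sum_jz_j(t)=\theta_t,$$

with $z_j(m+1)=\infty$. Such a $z$ satisfies (R1)–(R3). The intervals are non-empty by (a) and the monotonicity of $p_j$. Their lower ends add up to at most $\theta_t$ by (c).

It remains to add up the upper ends. We distinguish the indices for which the minimum is $z_j(t+1)$.

- For no index, the sum is $3\theta_t-\sum_jo_j(t)\ge\theta_t$.
- For $i$ only, it is at least $p_i(t)+2\theta_t-o_j(t)-o_\ell(t)\ge\theta_t$.
- For all but $\ell$, it is $\theta_{t+1}-z_\ell(t+1)+\theta_t-o_\ell(t)\ge o_\ell(t+1)+\theta_t-o_\ell(t)\ge\theta_t$.
- For all three, it is $\theta_{t+1}\ge\theta_t$.

So the choice is always possible. ∎

*Proof of Theorem 3.* Put $\delta_t=U(t)-\theta_t$. By Lemma 5, $\sum_tU(t)-\Phi$ is the minimum of $\sum_t\delta_t$ over $\delta\ge0$ with $\delta_s+\delta_t\ge e(s,t)$. Since $e$ is symmetric, this is half the minimum of $\sum_t(\delta_t+\delta'_t)$ over $\delta,\delta'\ge0$ with $\delta_s+\delta'_t\ge e(s,t)$. By duality for bipartite matching, the latter minimum is $\max_\pi\sum_te(t,\pi(t))$. This proves (2).

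For the size bound we use the dual of the reduced program. It minimises $\sum_{j,t}[y_j(t)\beta_j(t)+y'_j(t)d_j(t)]$ over $y,y'\ge0$ with

$$\sum_{t\ge s}\big[y_i(t)+y'_j(t)+y'_\ell(t)\big]\ge m-s+1\qquad\text{for all }i,s.\tag{4}$$

For $n=3$, each constraint in (R1)–(R3) has at most two variables, with coefficients $\pm1$. The dual therefore has a half-integral optimum, by the usual doubling argument (cf. Hochbaum et al., 1993). Namely, introduce separate variables for $z$ and $-z$, and replace each constraint by its two versions as a difference constraint or a bound. The new system is totally unimodular and has value $2\Phi$. Take an integral dual optimum for it and average the two multipliers of each original constraint.

Any multiplier above $m$ can be lowered to $m$. The three left sides of (4) then take at most $(6m^2+1)^3$ joint values for each $s$. Use the values that satisfy (4) as the nodes of layer $s$, and the choices of the six multipliers at $s$ as arcs from layer $s+1$. Then $\Phi$ is a shortest-path length in a fixed graph with $m+1$ layers and polynomially many nodes and arcs. The arc lengths are linear in the data. Minimising over the node in the middle layer and recursing on both halves gives a closed form of size $m^{O(\log m)}$. ∎

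### 4.3 The lower bound proof

Section 4.3.1 shows that a short formula has few kinks along any segment. Section 4.3.2 shows that the data let us switch constraints of the reduced program on and off. Section 4.3.3 uses this freedom to fold an interval onto itself within two thresholds. Repeating the fold multiplies the number of kinks.

#### 4.3.1 Counting pieces

**Lemma 6.** Along any segment of compatible data, a closed form of size $N$ has at most $N^7$ affine pieces. An extended form of size $N\ge2$ is rational on each cell of a partition of the segment into $N^{O(\log N)}$ intervals and points.

*Proof.* Push the scalar factors of a closed form down to the leaves, exchanging max and min where a factor is negative. Only $+$, max and min remain. A sum of functions with $P$ and $P'$ pieces has at most $P+P'$ pieces. Their maximum or minimum has at most $2(P+P')$.

For $N\ge2$, choose a subformula $G$ of size in $(N/3,2N/3]$. The whole formula can be written as

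$$\min\{\max\{G+G_1,\,G_2\},\,G_3\},$$

where each $G_i$ uses each leaf outside $G$ at most once, or is a trivial term $0$, $-\infty$ or $+\infty$. To see this, walk from $G$ to the root. Adding a sibling adds it to all three $G_i$. A minimum with a sibling changes only $G_3$, and a maximum changes $G_2$ and $G_3$. By induction, the number of pieces is at most $14(2N/3)^7\le N^7$.

For an extended form, follow the path from the root that always enters the larger child. The subformulas hanging off this path have size at most $N/2$. Take the common refinement of their partitions. On one cell, each node of the path takes its value from a list of at most $N+1$ rational functions of degree at most $N$. Indeed, an arithmetic node does not lengthen the list, a maximum or minimum adds one entry, and a test has two entries.

Cut the cell at the poles of these functions and at the isolated points where they meet the value they are compared with. After these $O(N^3)$ cuts, all comparisons are constant on each cell. So the largest number of cells satisfies $P(N)\le O(N^4)P(N/2)$. ∎

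#### 4.3.2 Schedules

A *schedule* declares each column $j$ to be *reset* or *carried* at each threshold $t$, and assigns it a number $\kappa_j(t)\in\mathbb R\cup\{\infty\}$. All columns are reset at $t=1$, and at least two are reset at every $t$.

The *free program* of a schedule has real variables $u_j(t)$, with totals $v_t:=\sum_ju_j(t)$. It maximises $\sum_tv_t$ subject to

$$u_j(t)\ge v_t-\kappa_j(t),\qquad\quad u_j(t)\ge u_j(t-1)\ \text{ if $j$ is carried at $t$}.$$

**Lemma 7 (Embedding).** Let $m\le\infty$. Take a schedule with $\kappa_n(1)=(n-1)\lambda$, in which nothing else depends on $\lambda\in[0,1]$. For each $\lambda$, let $u^\lambda$ be feasible for its free program. Let $K_1\ge K_2\ge\dots>0$ be summable, and suppose that $K_t$ bounds $\sum_j|u_j^\lambda(t)|$ and every finite $|\kappa_j(t)|$.

Then there are constants $\varepsilon>0$ and $\rho_j(t)$, and a segment of compatible data on which only $d_n(1)$ varies, affinely in $\lambda$, such that:

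1. every feasible point of the reduced program is $\rho+\varepsilon u$ for a feasible $u$ of the free program;
2. $\rho+\varepsilon u^\lambda$ is feasible for the reduced program.

*Proof.* Replace each infinite $\kappa_j(t)$ by $K_t$. This keeps $u^\lambda$ feasible. If $m$ is finite, append an auxiliary threshold $m+1$ at which all columns are reset and $u=\kappa=0$. Let $H_j(t)$ be the sum of $2K_{s-1}$ over all $s>t$ at which $j$ is reset. Put $\varepsilon=1/(3n\sum_tK_t)$ and

$$\rho_j(t)=\tfrac1n-\varepsilon H_j(t),\qquad c_j=\beta_j(t)=\tfrac1n,\qquad d_j(t)=\sum_{\ell\ne j}\rho_\ell(t)+\varepsilon\kappa_j(t).$$

Under $z=\rho+\varepsilon u$, constraint (R3) becomes $u_j(t)\ge v_t-\kappa_j(t)$. If $j$ is carried at $t$, then $\rho_j(t)=\rho_j(t-1)$, so $z_j(t)\ge z_j(t-1)$ becomes $u_j(t)\ge u_j(t-1)$. This proves the first claim.

Now take $u=u^\lambda$. At a reset, $\rho_j$ rises by $2\varepsilon K_{t-1}$, which outweighs any fall of $\varepsilon u_j$. So $z_j$ is nondecreasing. It starts at a nonnegative value by the choice of $\varepsilon$, and it ends at $1/n$ or tends to it. Thus (R1) and (R2) hold.

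Finally, some column $\ell\neq j$ is reset at every threshold, so $d_j$ is nondecreasing for the same reason. It satisfies $d_j(1)\ge\sum_{\ell\ne j}z_\ell(1)\ge0$, and it ends at $1-1/n$ or tends to it. Hence the data are compatible. ∎

#### 4.3.3 Folding the interval

Fix an integer $q\ge1$ and put

$$a=3q-2,\qquad b=a-1,\qquad k=a+b,\qquad n=3k+1=18q-14.$$

The case $q=1$ is that of four treatments. Split the first $3k$ columns into three blocks of size $k$. One block is called $E$. The other two take turns as the *input* and the *output* block, so that the output block of one round is the input block of the next. The input block is split into parts $A$ and $B$ of sizes $a$ and $b$.

At threshold $1$, all columns are reset, with $\kappa=0$ except for $\kappa_n(1)=3k\lambda$. Round $r\ge0$ occupies two thresholds, as in the table. The numbers $\eta_j$, $\xi_j$ and $\tau>0$ are chosen in Lemma 9.

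| columns | threshold $2r+2$ | threshold $2r+3$ |
|---|---|---|
| $j\in A$ | carried, $\kappa=\infty$ | carried, $\kappa=-\tau^r\eta_j$ |
| $j\in B$ | carried, $\kappa=-\tau^r\xi_j$ | reset, $\kappa=0$ |
| $E$ | reset, $\kappa=0$ | carried, $\kappa=\infty$ |
| output block | reset, $\kappa=0$ | reset, $\kappa=0$ |
| column $n$ | reset, $\kappa=\tau^r\sum_j\xi_j$ | reset, $\kappa=\tau^r\sum_j\eta_j$ |

Write $\lambda_r=v_{2r+1}$ and $\mu_r=v_{2r+2}$. Summing the constraints at threshold $1$ gives $\lambda_0\le\lambda$. Every input column enters round $r$ with $u_j\ge\lambda_r$. The five rows of the table therefore give the lower bounds

$$\begin{aligned}
u_j(2r+2)&\ \ge\ \lambda_r,\quad\max\{\lambda_r,\mu_r+\tau^r\xi_j\},\quad\mu_r,\quad\mu_r,\quad\mu_r-\tau^r\textstyle\sum\xi_j,\\
u_j(2r+3)&\ \ge\ \max\{\lambda_r,\lambda_{r+1}+\tau^r\eta_j\},\quad\lambda_{r+1},\quad\mu_r,\quad\lambda_{r+1},\quad\lambda_{r+1}-\tau^r\textstyle\sum\eta_j,
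\end{aligned}$$

respectively. Summing over the columns yields

$$(3k-a)\mu_r+a\lambda_r+\sum_{j\in B}(\lambda_r-\mu_r-\tau^r\xi_j)^+\le0,\tag{5}$$

$$2k\lambda_{r+1}+k\mu_r+\sum_{j\in A}(\lambda_r-\lambda_{r+1}-\tau^r\eta_j)^+\le0.\tag{6}$$

The left side of (5) is strictly increasing in $\mu_r$, and that of (6) is strictly increasing in $\lambda_{r+1}$. So they read

$$\mu_r\le f_r(\lambda_r),\qquad\lambda_{r+1}\le T_r(\lambda_r,\mu_r)$$

for continuous piecewise affine functions $f_r$ and $T_r$. Put $\sigma_r(x)=T_r(x,f_r(x))$.

The *greedy solution* takes $\lambda_0=\lambda$, makes (5) and (6) equalities, and sets each $u_j(t)$ to its lower bound. These values add up to the stated totals, so the greedy solution is feasible.

Suppose that $h\le b$ terms of the sum in (5) and $g\le a$ terms of the sum in (6) are positive. Then $f_r$ has slope $-\gamma_h$ and $\sigma_r$ has slope $\sigma_{h,g}$, where

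$$\gamma_h=\frac{a+h}{3k-a-h},\qquad\sigma_{h,g}=\frac{k\gamma_h-g}{2k-g}.$$

Since $a+h\le k$, we have $\gamma_h\le\frac12$. We also have $k\gamma_h\ge k\gamma_0\ge\frac12$ and $g\le a=\frac{k+1}2$. Hence $|k\gamma_h-g|\le k/2$ and $|\sigma_{h,g}|\le\frac12$. Finally, $T_r$ is nonincreasing in its first argument, and its slope in the second is $-k/(2k-g)\in[-1,0)$.

**Lemma 8 (Greedy is optimal).** For every $R$, the greedy solution maximises $\sum_{t\le2R+1}v_t$.

*Proof.* Put $\psi_R(x)=x$ and $\psi_r(x)=x+f_r(x)+\psi_{r+1}(\sigma_r(x))$. We show by backward induction that all slopes of $\psi_r$ lie in $[0,1]$, and that every feasible solution satisfies

$$\lambda_r+\mu_r+\dots+\lambda_R\le\psi_r(\lambda_r).$$

Assume this for $r+1$, and let $J(x,y)=y+\psi_{r+1}(T_r(x,y))$. By the slope bounds, $J$ is nondecreasing in $y$ and nonincreasing in $x$. The sum above is therefore at most

$$\lambda_r+J(\lambda_r,\mu_r)\le\lambda_r+J(\lambda_r,f_r(\lambda_r))=\psi_r(\lambda_r).$$

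The function $\psi_r(x)-x=J(x,f_r(x))$ is nonincreasing, so the slopes of $\psi_r$ are at most $1$. They are at least $1-\frac12-\frac12=0$. This completes the induction. Finally, $\psi_0(\lambda_0)\le\psi_0(\lambda)$, which is the greedy total. ∎

**Lemma 9 (Sawtooth).** There are $\xi_j$, $\eta_j$, $\tau\in(0,1)$ and a division of $[0,1]$ into $2q$ intervals with the following properties. The map $\omega:=\sigma_0/\tau$ sends each interval affinely onto $[0,1]$, alternately increasing and decreasing, with $\omega(0)=0$. The function $f_0$ is affine on each interval and has no kink at the $q$ peaks of $\omega$.

*Proof.* For $0\le i<q$ put $h_i=3i\le b$ and $g_{i+1}=\lfloor k\gamma_{h_i}\rfloor+1$, and let $g_0=0$. Since $k\gamma_h\le a-\frac12$, every $g_i$ is at most $a$. Since $\gamma_{h+1}-\gamma_h>1/(3k)$, we have $k\gamma_{h_i}>k\gamma_{h_{i-1}}+1$ for $i\ge1$. Thus

$$g_i<k\gamma_{h_i}<g_{i+1}\qquad(0\le i<q).$$

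Along the $2q$ pairs

$$(h_0,g_0),\ (h_0,g_1),\ (h_1,g_1),\ (h_1,g_2),\ \dots,\ (h_{q-1},g_q),$$

both coordinates are nondecreasing, and $\sigma_{h,g}$ is alternately positive and negative.

Assign to these pairs consecutive intervals of lengths $\tau/|\sigma_{h,g}|$, with $\tau$ chosen so that they fill $[0,1]$. Then $\tau\le1/(4q)$. Let $\hat f$ and $\hat\sigma$ be the continuous functions that vanish at $0$ and have slopes $-\gamma_h$ and $\sigma_{h,g}$ on the interval of $(h,g)$. The functions $\hat f$ and $\hat\sigma/\tau$ have the required shape, because $h$ does not change at a peak.

Number the columns of $B$ and of $A$ from $1$. Let $\xi_j$ be the value of $x-\hat f(x)$ at the left end of the first interval with $h\ge j$. Let $\eta_j$ be the value of $x-\hat\sigma(x)$ at the left end of the first interval with $g\ge j$, or $1$ if there is none.

Substitute $(\lambda_0,\mu_0,\lambda_1)=(x,\hat f(x),\hat\sigma(x))$ into (5) and (6). Both $x-\hat f(x)$ and $x-\hat\sigma(x)$ increase strictly from $0$, and the latter ends at $1$. So inside the interval of $(h,g)$, the two sums have exactly $h$ and $g$ positive terms. Both left sides then have derivative zero, and both vanish at $x=0$. Hence $f_0=\hat f$ and $\sigma_0=\hat\sigma$ on $[0,1]$. ∎

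#### 4.3.4 Proof of the lower bound

Let $\omega^r$ denote the $r$-th iterate of $\omega$. By homogeneity of (5) and (6), the greedy solution has $\lambda_r=\tau^r\omega^r(\lambda)$ and $\mu_r=\tau^rf_0(\omega^r(\lambda))$. Its total after $R$ rounds is

$$F_R(\lambda)=\lambda+\sum_{r<R}\tau^r\,(f_0+\sigma_0)\big(\omega^r(\lambda)\big).\tag{7}$$

Take $R=\lfloor(m-1)/2\rfloor$. If $m$ is even, reset all columns at the last threshold with $\kappa=0$. This forces $v_m\le0$, which $u_j(m)=0$ attains.

Lemma 7 applies to the greedy solution with $K_t=K\tau^{\lfloor t/2\rfloor}$ for a large constant $K$. With Lemmas 2 and 8, it gives a segment of compatible data on which

$$V_{\min}=\text{const}-\varepsilon F_R(\lambda).$$

Every point of $(0,1)$ has $2q$ preimages under $\omega$, all in $(0,1)$. So there are $q(2q)^{R-1}$ values of $\lambda$ for which $\omega^{R-1}(\lambda)$ is a peak. For such a $\lambda$, no earlier iterate is an endpoint of one of the $2q$ intervals, since all later iterates would then lie in $\{0,1\}$. Near $\lambda$, therefore, $\omega^{R-1}$ is affine with nonzero slope, and every term of (7) except the last is affine. The last term has a kink, because $\sigma_0$ has one at a peak and $f_0$ does not. Thus $V_{\min}$ has at least $(2q)^{R-1}\ge(2q)^{(m-4)/2}$ kinks on the segment.

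For general $n\ge4$, take $q=\lfloor(n+14)/18\rfloor$. Let the surplus treatments never be chosen and always give outcome $0$, which leaves $V_{\min}$ unchanged. Since $n\le18q+3\le(2q)^5$, we have $2q\ge\max\{2,n^{1/5}\}$. The first part of Lemma 6 now gives the lower bound on $C(n,m)$.

A rational function has no kinks. So an extended form of size $N$ satisfies $N^{O(\log N)}\ge n^{(m-4)/10}$, by the second part of Lemma 6. This completes the proof of Theorem 4. ∎

## 5 Unbounded outcomes

For four treatments the construction is fully explicit. Here $a=k=1$, $b=0$, $\eta_1=\frac12$ and $\tau=\frac16$, and

$$f_0(x)=-\frac x2,\qquad\omega(x)=\min\Big\{\frac{3x}2,\ 3(1-x)\Big\}.$$

Letting the rounds continue forever gives a series of the kind introduced by Takagi (1903).

**Theorem 10.** For $n=4$ and outcomes in $\{0,1,2,\dots\}$, there is a segment of compatible data, indexed by $\lambda\in[0,1]$, with the following properties. All outcome laws have exponentially decaying tails. Only $\mathbb P(Y_{x_4}=0)$ and $\mathbb P(Y_{x_4}=1)$ vary along the segment. For some $\varepsilon>0$,

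$$V_{\min}=\mathrm{const}-\frac\varepsilon2\sum_{r\ge0}6^{-r}\omega^r(\lambda).$$

This function is non-differentiable at a dense set of values of $\lambda$.

*Proof.* Apply Lemma 7 with $m=\infty$ and $K_t=K6^{-\lfloor t/2\rfloor}$. The tails decay like $K_t$, and only $d_4(1)$ varies. We have $1-\theta_t=\varepsilon(\sum_jH_j(t)-v_t)$, and $\sum_{j,t}H_j(t)$ is finite. By Lemma 8, the greedy solution minimises every partial sum $\sum_{t\le2R+1}(1-\theta_t)$, and hence the whole series. Since $\mu_r=-\lambda_r/2$, we obtain $V_{\min}=\text{const}-\varepsilon F(\lambda)$, where

$$F=\lim_{R\to\infty}F_R=\frac12\sum_{r\ge0}6^{-r}\omega^r,\qquad F(\lambda)=\frac\lambda2+\frac16F(\omega(\lambda)).\tag{8}$$

Each $F_R$ is concave, being the value of a linear program with right-hand side affine in $\lambda$. Its slopes lie in $[0,1]$ by the proof of Lemma 8. So $F$ has finite one-sided derivatives.

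From (8) we get $F'(0+)=\frac23$ and then $F'(1-)=\frac16$. At $\lambda=\frac23$, the left and right derivatives are therefore $\frac{13}{24}$ and $\frac{10}{24}$. By (8) again, $F$ has a kink at every iterated preimage of $\frac23$. Each affine piece of $\omega^r$ has length at most $(2/3)^r$ and contains such a preimage, so these points are dense. ∎

## 6 Conclusion

The closed form of Shu and Li bounds each term of the oracle value sharply, but the terms compete for the same columns. With three treatments, comparing thresholds in pairs resolves this competition. With four, it can pass from one threshold to the next indefinitely, and every exact closed form has size exponential in the number of outcome levels.

The lower bound concerns exact formulas. It does not prevent numerical computation, since the reduced program has only $nm$ variables. Two questions remain open: whether $C(3,m)$ is polynomial, and where $C(n,m)$ lies between $n^{\Omega(m)}$ and $2^{O(nm)}$ as $n$ grows.
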